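# Time-independent Generalization Bounds for SGLD with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Gaussian noise in stochastic gradient Langevin dynamics (SGLD) with weight decay can be replaced by any noise with i.i.d. non-constant coordinates, even a single coin flip per coordinate. For Lipschitz non-convex losses, with sample size $n$, learning rate $\eta$ and dimension $d$, the expected generalization error is $O(n^{-1/2}+\eta^{3/5}\,\mathrm{polylog}(d/\eta))$ at all times. The exponent $3/5$ is optimal, and the dependence on $d$ cannot be removed. For smooth losses we also obtain the rate $O(n^{-1}+\eta^{1/6}\,\mathrm{polylog}(d/\eta))$. The proofs show that, because of weight decay, the accumulated noise is very close to having an independent Gaussian summand. This rests on an estimate for geometric progressions modulo one that needs no arithmetic condition on the learning rate.

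## 1 Introduction

A central task of learning theory is to explain why gradient methods can be trained for a long time without overfitting. For stochastic gradient descent on non-convex losses, the classical stability bounds deteriorate with the number of iterations [14].

Injected noise improves matters. SGLD [27] adds a Gaussian vector to each update, and its generalization error has been bounded through stability, PAC-Bayes inequalities and mutual information [17, 19, 21]. With weight decay, Mou et al. [19] obtained $n^{-1/2}$ bounds that discount old gradients. Farghly and Rebeschini [11] used reflection couplings to prove the time-independent bound $O(n^{-1}+(\eta d)^{1/2})$ for smooth Lipschitz losses with weight decay. Harel et al. [15] gave time-independent bounds for the limiting diffusion without any mixing assumption.

Farghly and Rebeschini close by noting that their analysis is tied to Gaussian noise. Several other families have been studied: log-Lipschitz densities [17], Laplace and uniform noise [26], and stable laws [23]. Zhu et al. [29] proved time-independent $O(1/n)$ stability for noise with finite variance and a positive continuous density.

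These arguments need the noise law to overlap its own small translates. This fails for discrete noise, which arises in finite-precision training and in lattice samplers [18, 24]. With discrete noise, one iterate can encode the whole data set in its low-order digits. One can compare the algorithm with a Gaussian run, or add a fictitious Gaussian perturbation as in [20], but in the worst case both devices cost a power of $d$. This leaves open whether the shape of the noise matters in high dimension.

### 1.1 Our contributions

We answer this question in the weight decay setting of [11]. We require only that the coordinates of the noise are i.i.d. and not constant.

For Lipschitz losses, every such noise attains the Gaussian rate $n^{-1/2}$, up to an additive term $\eta^{3/5}\mathrm{polylog}(d/\eta)$ (Theorem 3.1). The bound needs no smoothness constant and is polynomial in the inverse temperature. For coin flips, both terms are necessary up to logarithms, and generalization can fail altogether in dimension $n\exp(O(\eta^{-1}\log\eta^{-1}))$ (Theorem 3.2). For smooth losses, we extend the $1/n$ stability bound of [11] to every noise, with a remainder that is polylogarithmic in $d$ (Theorem 4.1).

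| Paper | Noise | Assumptions | Bound |
|---|---|---|---|
| Mou et al. [19] | Gaussian | L, SG, $\ell_2$ | $\tilde O(n^{-1/2})$ |
| Farghly and Rebeschini [11] | Gaussian | L, S, $\ell_2$ | $O(n^{-1}+(\eta d)^{1/2})$ |
| Zhu et al. [29] | positive density | D, S | $C(d,\eta)/n$, surrogate loss |
| **Present work** | any | L, $\ell_2$ | $O(n^{-1/2})+\tilde O(\eta^{3/5})$ |
| | any | L, S, $\ell_2$ | $O(n^{-1})+\tilde O(\eta^{1/6})$ |

*Table 1. Key: L Lipschitz, S smooth, D dissipative, SG subgaussian, $\ell_2$ weight decay. The notation $\tilde O$ hides logarithms.*

## 2 Background and notation

### 2.1 Information, stability and generalization

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and $S=(z_1,\dots,z_n)$ an i.i.d. sample from $P$. Let $Z\sim P$ be independent of everything else, and write
$$F_P(x)=\mathbb Ef(x,Z),\qquad F_S(x)=\frac1n\sum_i f(x,z_i),\qquad \operatorname{gen}(x)=F_P(x)-F_S(x).$$
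A variable $X$ is $\sigma$-subgaussian if $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2\sigma^2/2}$ for all real $u$. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 2.1** ([6, 28]). *If $O$ is jointly distributed with $S$ and $\Delta(O,Z)$ is $\sigma$-subgaussian, then*
$$\Big|\mathbb E\Delta(O,Z)-\frac1n\sum_i\mathbb E\Delta(O,z_i)\Big|\le\sigma\sqrt{2I(S;O)/n}.$$

Let $x$ and $\hat x$ be the outputs of an algorithm on data sets $S$ and $\hat S$ that differ in one element. Its *uniform stability* $\varepsilon_{stab}$ is the supremum of $|\mathbb Ef(x,z)-\mathbb Ef(\hat x,z)|$ over $S,\hat S,z$. It satisfies $|\mathbb E\operatorname{gen}(x)|\le\varepsilon_{stab}$ [14, Theorem 2.2]. For an $L$-Lipschitz loss, $\varepsilon_{stab}\le L\sup_{S,\hat S}W_1(\mathrm{law}(x),\mathrm{law}(\hat x))$, where $W_1$ is the 1-Wasserstein distance.

### 2.2 SGLD with arbitrary noise

Fix a weight decay $\lambda>0$, an inverse temperature $\beta>0$ and a learning rate $\eta\in(0,1/\lambda)$. We study
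$$x_{t+1}=(1-\eta\lambda)x_t-\eta\nabla F_S(x_t,B_{t+1})+\sqrt{2\eta/\beta}\,\xi_{t+1}.$$
Here $F_S(\cdot,B)$ is the average loss on the mini-batch $B$. The $B_t$ are uniform subsets of $\{1,\dots,n\}$ of any fixed size, and the coordinates of the $\xi_t$ are i.i.d. with law $\nu$. The sample, the initial point, the batches and the noise vectors are all independent.

So that expectations exist, we suppose that $f$ is bounded, or that $f(0,Z)$, $x_0$ and $\nu$ have first moments. These moments do not enter the bounds.

For an $L$-Lipschitz loss, set
$$\alpha=\eta\lambda,\quad q=1-\alpha,\quad R=\frac L\lambda,\quad \Gamma=\frac{\beta L^2}\lambda,\quad h=\sqrt{\frac{2\eta}\beta}=R\sqrt{\frac{2\alpha}\Gamma},\quad \Lambda=\log\frac{3d}\alpha .$$
We assume $\Gamma\ge1$, which can be arranged by enlarging $L$. Constants $c,C>0$ depend at most on $\nu$. We often use that $q^j\ge1/4$ when $\alpha\le1/2$ and $j\le1/\alpha$.

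The process $y_{t+1}=qy_t+h\xi_{t+1}$, $y_0=x_0$, is independent of $S$. Summing the discounted gradients gives
$$\|x_t-y_t\|\le R\min\{1,\alpha t\},\qquad |\mathbb E\operatorname{gen}(x_t)|\le2LR\min\{1,\alpha t\}.\tag{1}$$

## 3 The Lipschitz setting

**Assumption 3.1.** Each $f(\cdot,z)$ is differentiable and $L$-Lipschitz.

**Assumption 3.2.** The law $\nu$ is not a point mass.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for all $n$, $d$ and $t$,*
$$|\mathbb E\operatorname{gen}(x_t)|\le C\,\frac{L^2}{\lambda}\left(\sqrt{\frac{\beta L^2}{\lambda n}}+(\eta\lambda)^{3/5}\log^{p}\frac{3d}{\eta\lambda}\right).$$
*The constant $C$ depends only on $\nu$, and $p$ is absolute.*

The proof gives $p=80$, which we have not optimized. Apart from the power of the logarithm, no part of the bound can be improved in general.

**Theorem 3.2.** *Let $\nu$ be uniform on $\{-1,1\}$, let $x_0=0$ and $\alpha\le1/32$, and use full batches. For every $n$, in each case below, there are a data distribution, a $C^\infty$ loss satisfying Assumption 3.1 and a time $t$ such that $\mathbb E\operatorname{gen}(x_t)\ge c\,\varepsilon L^2/\lambda$:*

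- *(a) $d\ge C\Gamma$ and $\varepsilon=\min\{1,\sqrt{\Gamma/n}\}$;*
- *(b) $d\ge C\Gamma\alpha^{-9/5}$ and $\varepsilon=\min\{\alpha^{3/5},\alpha^{-3/10}\sqrt{\Gamma/n}\}$;*
- *(c) $d\ge\Gamma n\,\alpha^{-C/\alpha}$ and $\varepsilon=1$.*

**Remark 3.3.** Fix $L,\lambda,\beta$, let $\eta\to0$, and allow $d$ to be polynomial in $1/\eta$. Up to logarithms, every noise attains the rate $n^{-1/2}$ when $\eta\lesssim n^{-5/6}$, and coin flips do not when $\eta\gg n^{-5/6}$. At $\eta=n^{-5/9}$ and $d=O(n)$, coin flips can have error of order $n^{-1/3}$.

### 3.1 Methodology

Over $K$ steps the noise accumulates to $h$ times a copy of
$$V_K=\sum_{j<K}q^j\xi_{j+1}=\sum_j\xi_{j+1}-\alpha\sum_jj\,\xi_{j+1}+\alpha^2\sum_j\binom j2\xi_{j+1}-\cdots.$$
The following heuristic explains the exponent. For coin flips, the first sum lies on a lattice. The second term blurs each lattice point over a width $\alpha K^{3/2}$, leaving gaps of size $\alpha$. The third has width $\alpha^2K^{5/2}$, so it fills those gaps once $K\gtrsim\alpha^{-2/5}$. The gradients of the last $\alpha^{-2/5}$ steps remain exposed, and they move the iterate by at most $R\alpha^{3/5}$.

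In high dimension we must rule out gaps at every scale down to $1/\mathrm{poly}(d)$. For coin flips, the coordinates of $V_K$ are truncated Bernoulli convolutions. The classical smoothness theorems for these laws [10, 25] concern almost every $q$, whereas we need finite sums and every $q$. Let $|u|_{\mathbb T}$ be the distance from $u$ to the nearest integer, and set
$$\Sigma_K(\omega)=\sum_{j<K}|\omega q^j|_{\mathbb T}^2 .$$

**Lemma 3.4.** *There is an absolute constant $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $K$ are integers with $\max\{\ell^4,\alpha^{-2/5}\}\le K\le1/\alpha$, then*
$$\Sigma_K(\omega)\ge\ell^{-2}\qquad\text{whenever}\qquad\frac1{4\alpha K^{3/2}}\le\omega\le2^{\ell/2}.$$

From this we extract a Gaussian summand. Let $\ell=\lceil C_0\Lambda\rceil$, where $C_0$ is large and depends only on $\nu$. Call $K$ *long* if $K\ge\ell^{16}\alpha^{-2/3}$, and *short* otherwise.

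**Lemma 3.5.** *Under Assumption 3.2 there is $c_0=c_0(\nu)\in(0,1/2]$ such that the following holds. For $\ell^{16}\alpha^{-2/5}\le K\le1/\alpha$, put $\sigma_K^2=c_0K$ if $K$ is long and $\sigma_K^2=\alpha^2K^3/\ell^{27}$ if $K$ is short. Then $V_K$ can be coupled with a random vector $N$ and a standard Gaussian vector $G$, independent of each other, so that*
$$\mathbb E\|V_K-N-\sigma_KG\|\le\alpha^2.$$

These lemmas are proved in Appendices A and B. The Gaussian summand of a block of steps is correlated with the gradients of that block. We therefore use it to hide the gradients of the *previous* block, in the spirit of the shifts used in privacy amplification [2]. The blocks shrink geometrically towards the final time, and we combine them by chaining mutual information [4].

*Proof of Theorem 3.1.* If $\ell^{22}\alpha^{1/6}>1$, then $\ell^{80}\alpha^{3/5}>1$ and (1) suffices. So assume $\ell^{22}\alpha^{1/6}\le1$, and let $K_*=\lceil\ell^{16}\alpha^{-2/5}\rceil\le1/\alpha$. By (1) we may also assume $t\ge K_*$.

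**Blocks.** Let $J$ be the largest integer with $(2^J-1)K_*\le\min\{t,1/\alpha\}$. Choose $t_0<\dots<t_J=t$ with
$$t_b-t_{b-1}=K_b:=2^{J-b}K_*,$$
and put $\theta_b=\alpha K_b$. Then $\sum_b\theta_b\le1$ and $4\theta_1\ge\min\{1,\alpha t\}$.

Let $D_b$ be the contribution to $x_t$ of the gradient terms in steps $t_{b-1}+1,\dots,t_b$, and let $D_0$ be that of all earlier steps. Then
$$\|D_{b-1}\|\le r_b:=4R\theta_b,\qquad\|D_J\|\le R\alpha K_*.$$
The noise of block $b$ contributes $hq^{t-t_b}$ times a copy of $V_{K_b}$. Apply Lemma 3.5 to each block, using independent auxiliary randomness. The contribution becomes $N_b+s_bG_b+e_b$, where $s_b=hq^{t-t_b}\sigma_{K_b}$ and $\mathbb E\|e_b\|\le h\alpha^2$. Set
$$N_0=q^{t-t_0}y_{t_0},\qquad W_b=s_bG_b+D_{b-1},\qquad u_b=\sum_{a=0}^JN_a+\sum_{a=1}^bW_a .$$
Since $x_t=u_J+D_J+\sum_be_b$,
$$\mathbb E\|x_t-u_J\|\le CR\alpha K_*.\tag{2}$$

**Information.** Let $\mathbf N=(N_0,\dots,N_J)$, which is independent of $S$, and let $O_b=(\mathbf N,W_1,\dots,W_b)$. Let $\mathcal F_{b-1}$ be generated by $S$, $x_0$, the batches, $\mathbf N$, $G_1,\dots,G_{b-1}$ and the noise up to time $t_{b-1}$. The vector $G_b$ is independent of $\mathcal F_{b-1}$, while $D_{b-1}$ and $O_{b-1}$ are $\mathcal F_{b-1}$-measurable.

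Given $(S,O_{b-1})$, the law of $W_b$ is therefore a mixture of Gaussians with covariance $s_b^2I_d$ and means of norm at most $r_b$. By convexity, its relative entropy from the centered Gaussian is at most $r_b^2/(2s_b^2)$. The chain rule gives
$$I(S;O_b)\le I_b:=\sum_{a\le b}\frac{r_a^2}{2s_a^2}.$$

**Chaining.** Put $f_J=f$ and $f_{b-1}(u,z)=\mathbb Ef_b(u+s_bG,z)$, with $G$ standard Gaussian. All these functions are $L$-Lipschitz in $u$. The increment
$$\Delta_b(z)=f_b(u_b,z)-f_{b-1}(u_{b-1},z)$$
is a function of $(O_b,z)$. It differs by at most $Lr_b$ from $f_b(u_{b-1}+s_bG_b,z)-f_{b-1}(u_{b-1},z)$. By Gaussian concentration, the latter is centered and $Ls_b$-subgaussian given $\mathcal F_{b-1}$. Hence $\Delta_b(Z)$ is $L(r_b+s_b)$-subgaussian.

We have $f(u_J,z)=f_0(u_0,z)+\sum_b\Delta_b(z)$, and $u_0$ is independent of $S$. Lemma 2.1 and (2) give
$$|\mathbb E\operatorname{gen}(x_t)|\le CLR\alpha K_*+L\sum_b(r_b+s_b)\sqrt{2I_b/n}.\tag{3}$$

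**Summation.** The long blocks come first. For them $s_b^2\asymp R^2\theta_b/\Gamma$, so $I_b\le C\Gamma$ and $r_b+s_b\le CR\sqrt{\theta_b}$. Together they contribute at most $CLR\sqrt{\Gamma/n}$ to (3).

For short blocks $s_b^2\asymp R^2\theta_b^3/(\Gamma\ell^{27})$, so $I_b\le C\Gamma\ell^{27}/\theta_b$ and $r_b+s_b\le CR\theta_b$. These blocks have $\theta_b\le\ell^{16}\alpha^{1/3}$, so they contribute at most
$$CLR\sqrt{\Gamma/n}\;\ell^{27/2}\sum_{b\text{ short}}\sqrt{\theta_b}\le CLR\sqrt{\Gamma/n}\;\ell^{22}\alpha^{1/6}\le CLR\sqrt{\Gamma/n}.$$
Finally, $\alpha K_*\le C\Lambda^{16}\alpha^{3/5}$. ∎

**Remark 3.6.** For Gaussian $\nu$ the second term of the theorem is absent. Every block may then be treated as long, with $e_b=0$ and $K_*=1$. The last gradient is known before the last noise is drawn, so $D_J$ can be added to $W_J$.

**Remark 3.7.** The proof uses only that each update direction has norm at most $L$ and is determined by the data, the past and independent randomness. It therefore also covers random reshuffling, clipping and moving averages of gradients.

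## 4 The smooth setting

We now add the smoothness hypothesis of [11].

**Assumption 4.1.** Each $\nabla f(\cdot,z)$ is $M$-Lipschitz.

**Theorem 4.1.** *Under Assumptions 3.1, 3.2 and 4.1, for all $n$, $d$ and $t$,*
$$|\mathbb E\operatorname{gen}(x_t)|\le\varepsilon_{stab}(x_t)\le\frac{L^2}{\lambda}\,e^{C\Gamma(1+M/\lambda)}\left(\frac1n+(\eta\lambda)^{1/6}\log^8\frac{3d}{\eta\lambda}\right).$$

Thus every noise attains the rate $1/n$ with a learning rate that depends only polylogarithmically on $d$. The exponential constant has the same form as in [11]. Smoothness does not remove the need for some dependence on $d$.

**Proposition 4.2.** *Let $\nu$ have finite support, let $x_0=0$, and use full batches. For all $\eta<1/\lambda$ and $n$, there are $d$, $t$ and an $L$-Lipschitz, $3\lambda$-smooth loss with $\varepsilon_{stab}(x_t)\ge L^2/(4\lambda)$.*

### 4.1 Methodology

We divide time into long blocks of equal length. Reflecting the Gaussian summand of a block gives no control on the iterates inside it, so we cannot couple the two runs directly. We first replace the total gradient step of each block by its conditional mean. The resulting error is a martingale and is small. What remains is close to a chain with Lipschitz drift and an exact Gaussian summand, which contracts under reflection coupling [8, 9]. Theorem 4.1 is proved in Appendix D, and the lower bounds in Appendix C.

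## 5 Conclusion

With weight decay, time-independent generalization does not require the injected noise to be Gaussian, or even to have a density. Arbitrary noise costs an additive $\eta^{3/5}$ up to logarithms, and coin flips can incur this cost in full.

The constants and logarithmic powers are large, so the results describe scaling rather than numerical guarantees. We do not claim that the exponent $1/6$ in Theorem 4.1 is sharp. The losses in Theorem 3.2 have no uniform smoothness bound. Our argument uses the linearity of weight decay and the independence of the noise coordinates, and it does not cover general dissipative losses.

## A Geometric progressions modulo one

Obtaining an integer recurrence from the pigeonhole principle is an idea of Pisot [22]. Konyagin [16] combined it with lower bounds for algebraic integers; see also [5]. Step 2 below uses Dobrowolski's congruence argument [7]. Because $q$ is close to $1$, recurrences whose roots are roots of unity do occur over short ranges. Steps 3 and 4 exclude them over the range we need.

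*Proof of Lemma 3.4.* Write $\omega q^j=m_j+e_j$ for $j<K$, where $m_j$ is a nearest integer. Suppose for a contradiction that $\|e\|_2<1/\ell$. Note that $\alpha\le\ell^{-4}\le1/2$.

A polynomial $T=\sum_i\tau_ix^i$ acts on sequences by $(Te)_j=\sum_i\tau_ie_{j+i}$. Norms of polynomials refer to their coefficient vectors. For $j<K-\deg T$,
$$(Te)_j=\omega T(q)q^j-(Tm)_j.\tag{4}$$

**Case 1: $\omega\le\alpha^{-16}$.** Let $T\in\mathbb Z[x]$ satisfy $\deg T\le K/2$ and $|\omega T(q)|\le1/2$. Since $(Tm)_j$ is an integer, (4) gives $|(Te)_j|\ge|\omega T(q)|/4$. Hence
$$\|T\|_1\|e\|_2\ge\tfrac14|\omega T(q)|\sqrt{K/2}.$$
For large $\ell_0$, we thus get a contradiction from any such $T$ with $\|T\|_1\le2^{17}$ and $\omega T(q)\ge cK^{-1/2}$.

Let $r\le17$ be the least nonnegative integer with $\omega\alpha^r\le1/2$. If $r=0$, take $T=1$, since $\omega\ge K^{-1/2}/4$. Otherwise take $T=(1-x^v)^r$, where $v\ge1$ is the largest integer at most $K/(2r)$ for which $\omega(1-q^v)^r\le1/2$.

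If $v<\lfloor K/(2r)\rfloor$, then $1-q^{v+1}\le2(1-q^v)$ gives $\omega T(q)\ge2^{-r-1}$. If $v=\lfloor K/(2r)\rfloor$, then $\omega T(q)\ge c\,\omega(\alpha K)^r$. For $r=1$, the hypothesis on $\omega$ gives $\omega\alpha K\ge K^{-1/2}/4$. For $r\ge2$, we use $\omega\alpha^{r-1}>1/2$ and $K\ge\alpha^{-2/5}$ to get
$$\omega(\alpha K)^r\ge\alpha K^2/2\ge K^{-1/2}/2.$$

**Case 2: $\omega>\alpha^{-16}$.** Call a nonzero $T\in\mathbb Z[x]$ *small* if
$$\deg T\le K-\ell,\qquad\|T\|_2\le\ell/2,\qquad|\omega T(q)|\le1/2.$$
For small $T$, (4) gives $|(Tm)_j|<1$, so $(Tm)_j=0$ for all $j<K-\deg T$.

*Step 1: a recurrence.* Fix an integer $g\ge1$. The $2^{\ell+1}$ polynomials of degree at most $\ell$ with coefficients in $\{0,1\}$ take values in $[0,\ell+1]$ at $q^g$. Some difference $T_g\ne0$ of two of them therefore satisfies
$$|T_g(q^g)|\le\frac{\ell+1}{2^{\ell+1}-1}\le\frac1{8\omega}.$$
For $g\le8\ell^2$, the polynomial $T_g(x^g)$ is small. Dividing $T_1$ by a power of $x$ multiplies $|T_1(q)|$ by at most $4$, so we may assume that $T_1$ is small and $T_1(0)\ne0$.

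Extend $m$ to an infinite integer sequence by the recurrence $T_1m=0$. Let $\Phi$ be its monic minimal polynomial over $\mathbb Q$, of degree $\kappa$. Since $\Phi$ divides $T_1$, Gauss's lemma gives $\Phi\in\mathbb Z[x]$. Also $\kappa\le\ell$ and $\Phi(0)\ne0$.

If $T$ is small, then $Tm$ satisfies the recurrence $T_1$ and begins with $\ell$ zeros, so it vanishes identically. Thus $\Phi$ divides every small polynomial.

*Step 2: the roots are roots of unity.* Take $g=8\ell^2$. The roots of $T_g$ have modulus less than $2$, so each root $\zeta$ of $\Phi$ satisfies $|\zeta|^g<2$. The power sums $\pi_j=\sum_\zeta\zeta^j$, counted with multiplicity, are therefore integers with $|\pi_j|\le2\ell$ for $j\le g$.

Choose a prime $p\in(4\ell,8\ell)$. For $j\le\kappa$ we have $\pi_{jp}\equiv\pi_j^p\equiv\pi_j\pmod p$, and hence $\pi_{jp}=\pi_j$. By Newton's identities, $\zeta\mapsto\zeta^p$ permutes the roots. Being nonzero, they are roots of unity.

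Write $\Phi=(x-1)^r\Psi$ with $\Psi(1)\ne0$. Then $\|\Phi\|_1\le2^\kappa$ and $\|\Psi\|_1\le2^{\kappa-r}$. For $|\zeta|=1$ we have $|q-\zeta|^2=\alpha^2+q|1-\zeta|^2$, so
$$|\Psi(q)|\ge q^{\kappa/2}|\Psi(1)|\ge1/2.$$

*Step 3: $r$ is large.* Let $\kappa'=\lceil(\log_2\omega)/10\rceil$ and $H=2^{20}$. Repeat the pigeonhole argument at $q$, with degree at most $\kappa'$ and coefficients in $\{0,\dots,H-1\}$. It gives $T\ne0$ with
$$|T(q)|\le2(\kappa'+1)H^{-\kappa'}\le\frac1{2\omega},\qquad\|T\|_2\le H\sqrt\ell.$$
For large $\ell_0$ this polynomial is small. Hence $\kappa\le\kappa'$ and $2^\kappa\le2\omega^{1/10}$.

Applying (4) to $\Phi$ at $j=0$ gives $\omega\alpha^r/2\le2^\kappa/\ell$. Consequently
$$\omega^{9/10}\le\alpha^{-r},\qquad2^\kappa\le2\alpha^{-r/9}.$$
As $\omega>\alpha^{-16}$, we conclude that $r\ge15$.

*Step 4: $r$ is small.* By minimality of $\Phi$, the sequence $(x-1)^{r-1}\Psi m$ is a nonzero integer constant $a$. Put $v=\lceil\sqrt K\rceil\ge\alpha^{-1/5}$ and $T=(x^v-1)^{r-1}\Psi$. Then $\deg T\le K-2$, $\|T\|_1\le2^\kappa$, and $Tm$ is the constant $av^{r-1}$. By (4),
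$$\alpha v^{r-1}\le|(Te)_1-q(Te)_0|\le2^{\kappa+1}/\ell\le\alpha^{-r/9}.$$
Thus $(r-1)/5-1\le r/9$, that is, $r\le13$. This contradicts Step 3. ∎

## B Gaussian summands of the accumulated noise

The constants $c,C$ in this appendix do not depend on $C_0$, which is chosen last. Put $\delta=\alpha^3/(3d)$, so that $\log(1/\delta)\le3\Lambda$. Let $\zeta_j$ be i.i.d. with law $\nu$, and let $\gamma$ be an independent standard normal variable.

**Lemma B.1.** *Let $\ell^9\alpha^{-2/5}\le k\le1/\alpha$ and $\omega_*=\ell^7/(\alpha k^{3/2})$. Set $\omega_0=k^{-1/2}$ if $k\ge\ell^9\alpha^{-2/3}$, and $\omega_0=\omega_*$ otherwise. The law of $\sum_{j<k}q^j\zeta_j+\delta\gamma$ is a mixture of smooth densities $\varrho$ with $\mathbb E\|\varrho'\|_1\le C_1\omega_0$, where $C_1\ge1$ depends only on $\nu$.*

*Proof.* We use the classical Bernoulli decomposition (see [1]). Take independent $\zeta,\zeta'\sim\nu$ and choose $0<a<b$ such that $|\zeta-\zeta'|/2\in[a,b]$ has positive probability. On this event put $(A,B)=((\zeta+\zeta')/2,|\zeta-\zeta'|/2)$, and off it put $(A,B)=(\zeta,0)$. If $\epsilon$ is an independent uniform sign, then $A+B\epsilon\sim\nu$.

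Represent every $\zeta_j$ in this way and condition on all $(A_j,B_j)$. After centering, the conditional density $\varrho$ has characteristic function
$$\phi(\omega)=e^{-\delta^2\omega^2/2}\prod_{j<k}\cos(\omega q^jB_j).$$
Its variance is at most $Ck$, so $|\phi'|\le C\sqrt k$. Since $\sin^2(\pi u)\ge4|u|_{\mathbb T}^2$,
$$\mathbb E\phi(\omega)^2\le\exp\Big(-\delta^2\omega^2-c\inf_{u\in[a,b]}\Sigma_k(|\omega|u/\pi)\Big).\tag{5}$$

Suppose $\omega_*\le|\omega|\le\delta^{-2}$. Take $\ell^4$ disjoint windows of $\lfloor k/\ell^4\rfloor$ consecutive indices. The frequency at the start of each window lies between $a\omega_*/(4\pi)$ and $b\delta^{-2}/\pi$. For large $C_0$, Lemma 3.4 applies to every window, so $\Sigma_k\ge\ell^2$. For $|\omega|>\delta^{-2}$ we use the Gaussian factor in (5) instead. In both cases
$$\mathbb E\phi(\omega)^2\le C\delta^{40}e^{-\delta^2\omega^2/2}\qquad(|\omega|\ge\omega_*).\tag{6}$$
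If $k\ge\ell^9\alpha^{-2/3}$, then $\omega_*\le\pi/(2b)$, and (5) also gives
$$\mathbb E\phi(\omega)^2\le e^{-ck\omega^2}\qquad(|\omega|\le\omega_*).\tag{7}$$

Use a smooth dyadic partition of unity in frequency to write $\varrho'=g+\sum_{i\ge0}g_i$. Here $\hat g$ is supported in $|\omega|\le2\omega_0$, and $\hat g_i$ in $\omega_i\le|\omega|\le4\omega_i$, with $\omega_i=2^i\omega_0$. The function $g$ is the convolution of $\varrho$ with the derivative of a kernel of scale $1/\omega_0$, so $\|g\|_1\le C\omega_0$.

Let $\rho_i$ be the supremum of $\mathbb E\phi^2$ on the $i$th frequency band. Then
$$\mathbb E\|\hat g_i\|_2^2\le C\omega_i^3\rho_i,\qquad\|\hat g_i'\|_2^2\le C\omega_i(1+\omega_i\sqrt k)^2.$$
Cauchy–Schwarz and Plancherel's identity give $\|g_i\|_1^2\le C\|\hat g_i\|_2\|\hat g_i'\|_2$. Therefore
$$\mathbb E\|\varrho'\|_1\le C\omega_0+C\sum_i\omega_i(1+\omega_i\sqrt k)^{1/2}\rho_i^{1/4}.$$
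The bound (6) contributes at most $C\delta$ to this sum. When $\omega_0=k^{-1/2}$, the bound (7) contributes at most $Ck^{-1/2}$. Since $\delta\le k^{-1/2}\le\omega_0$, the lemma follows. ∎

Say that a law *contains $\rho$ with weight $\kappa$* if it dominates $\kappa\,\rho*\pi$ for some probability law $\pi$.

**Lemma B.2.** *Suppose each of $m$ independent variables has a law containing $\rho$ with weight $\kappa$, and $\kappa m/2$ is an integer. Then the law of their sum contains $\rho^{*(\kappa m/2)}$ with weight $1-e^{-\kappa m/8}$.*

*Proof.* Draw each variable from its dominated component with probability $\kappa$, independently. By Chernoff's bound, at least $\kappa m/2$ are drawn this way, except with probability $e^{-\kappa m/8}$. Conditionally on any such selection, the law of the sum has the stated convolution factor. ∎

*Proof of Lemma 3.5.* We treat one coordinate. Put $m=32\ell^6$ and $k=\lfloor K/m\rfloor$. Lemma B.1 applies to $k$, with $\omega_0=k^{-1/2}$ if $K$ is long and $k^{-1/2}\le\omega_0\le\omega_*$ in every case.

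Split the sum into $m$ consecutive pieces of length $k$ and a remainder. Each piece is a copy of $\sum_{j<k}q^j\zeta_j$ times a factor in $[1/4,1]$. Add to it an independent copy of $\delta\gamma$ times the same factor, and call the new total $\widetilde V$. The added terms have total $L^2$ norm at most $\delta\sqrt m\le\alpha^2/(3\sqrt d)$.

**Uniform summands.** For a smooth density $\varrho$, let $\varrho_w(x)=\inf_{|y-x|\le w}\varrho(y)$, and let $U_w$ be the uniform law on $[-w,w]$. Then
$$\varrho\ge\varrho_w*U_w,\qquad\int\varrho_w\ge1-2w\|\varrho'\|_1.$$
Take $w=1/(16C_1\omega_0)$ and average over the mixture in Lemma B.1. Each modified piece then contains $U_w$ with weight $1/2$.

**Truncated Gaussian summands.** Put $u=\ell^5$, and form $8\ell$ groups of $4u$ pieces. By Lemma B.2, each group contains $U_w^{*u}$ with weight $1-e^{-u/4}$.

A uniform variable on $[-1,1]$ is the sum of an independent uniform sign times $1/2$ and a uniform variable on $[-1/2,1/2]$. So, in units of $w$, the law $U_w^{*u}$ has a convolution factor whose density is the histogram of a centered $\mathrm{Binomial}(u,1/2)$ variable.

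By the de Moivre–Laplace theorem [13, Section VII.3], the ratio of this histogram to the $\mathcal N(0,u/4)$ density tends to $1$ uniformly on $|x|\le u^{3/5}$. Let $\rho$ be $\mathcal N(0,uw^2/4)$ conditioned on $|x|\le wu^{3/5}$. The discarded probability is at most $2e^{-2\ell}$. For large $C_0$, each group therefore contains $\rho$ with weight $1/4$.

**The Gaussian summand.** By Lemma B.2 again, $\widetilde V$ contains $\rho^{*\ell}$ with weight $1-e^{-\ell/4}$. We can thus write $\widetilde V=N+\mathbf 1_{\mathcal E}Y$, where $\mathbb P(\mathcal E^c)\le e^{-\ell/4}$ and $Y\sim\rho^{*\ell}$ is independent of $(N,\mathbf 1_{\mathcal E})$.

Couple each summand of $Y$ maximally with its untruncated version, independently of $(N,\mathbf 1_{\mathcal E})$. This produces a standard normal $G$, independent of $N$, such that with $\sigma^2=\ell^6w^2/4$,
$$\|\widetilde V-N-\sigma G\|_{L^2}\le C\sigma\big(e^{-\ell/8}+\sqrt\ell\,e^{-\ell/2}\big)\le\frac{\alpha^2}{3\sqrt d}.$$
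The last inequality holds for large $C_0$ because $\sigma^2\le K\le1/\alpha$.

Our bounds on $\omega_0$ give $\sigma^2\ge cK$ for long $K$, and $\sigma^2\ge c\alpha^2K^3/\ell^{26}$ in every case. Hence $\sigma\ge\sigma_K$ for suitable $c_0$ and large $C_0$. Move the excess Gaussian variance into $N$, and carry out the construction independently in the $d$ coordinates. ∎

## C Lower bounds

Our test losses are maxima over well-separated code words, as in [3, 12]. We compose them with a sine whose frequency is almost unaffected by the noise.

**Lemma C.1.** *In the setting of Theorem 3.2, let $2\le t\le1/\alpha$ and $\omega>0$ satisfy $\Sigma_t(\omega)\le1/40$. Put*
$$D=\frac{L\eta}3\sum_{j<t-1}q^j\asymp R\alpha t,\qquad\kappa=\frac{2\pi\omega D}h\asymp\omega t\sqrt{\alpha\Gamma}.$$
*If $d\ge6(1+\kappa^2)$, there are a data distribution and a $C^\infty$, $L$-Lipschitz loss with*
$$\mathbb E\operatorname{gen}(x_t)\ge cLD\min\{1,\kappa/\sqrt n\}.$$

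*Proof.* Let $k=\min\{n,1+\lfloor\kappa^2/200\rfloor\}$, and let $z=(i,\epsilon)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$. Let $m_i$ be the sum of the signs of the samples with first entry $i$. Put $w(S)=(\operatorname{sign}m_i)_{i\le k}$, with $\operatorname{sign}0=1$.

Since $d\ge6k$, Hoeffding's inequality and a greedy choice give vectors $v_w\in\{\pm d^{-1/2}\}^d$, indexed by $w\in\{\pm1\}^k$, with pairwise inner products at most $1/2$. Define
$$U(x)_j=\frac D\kappa\sin\frac{\kappa x_j}D,\qquad M_i^\pm(x)=\max_{w:\,w_i=\pm1}\langle v_w,U(x)\rangle,$$
$$g(x,(i,\epsilon))=-\frac{L\epsilon}6\big(M_i^+(x)-M_i^-(x)\big).$$
The loss $g$ is $L/3$-Lipschitz and has population risk zero.

**The error at the target point.** Condition on $S$ and let $x=y_t+Dv_{w(S)}$. Each phase $\kappa y_{t,j}/D$ is symmetric, and its cosine has mean
$$\prod_{s<t}\cos(2\pi\omega q^s)\ge1-2\pi^2\Sigma_t(\omega)\ge1/2.$$
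As $\kappa\le\sqrt d$, it follows that $\mathbb EU(x)=D'v_{w(S)}$ for some $D'\ge D/3$.

Each $\langle v_w,U(x)\rangle$ is $D/\kappa$-subgaussian. Of the two maxima $M_i^\pm(x)$, the one that includes $w(S)$ has mean at least $D'$. The other has mean at most
$$\frac{D'}2+\frac D\kappa\sqrt{2(k-1)\log2}\le\frac{D'}2+\frac D{12}.$$
The expected generalization error of $g$ at $x$ is thus at least $\frac{LD}{72n}\sum_i\mathbb E|m_i|$.

We have $\mathbb Em_i^2=n/k$ and $\mathbb Em_i^4\le4(n/k)^2$, so Hölder's inequality gives $\mathbb E|m_i|\ge\frac12\sqrt{n/k}$. The error is therefore at least $cLD\sqrt{k/n}$.

**Steering the algorithm to the target.** Prescribe $\nabla f(0,z)=a_z$, for small vectors $a_z$ with empirical mean $\bar a_S$. At each point reachable from $S$ at times $1,\dots,t-1$, prescribe $\nabla f(\cdot,z)=-(L/3)v_{w(S)}$ for all $z$. The resulting iterates are
$$x_s=y_s-\eta q^{s-1}\bar a_S+\frac{L\eta}3\Big(\sum_{j<s-1}q^j\Big)v_{w(S)}.$$
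The first and last terms range over finite sets that do not depend on $(a_z)$. The linear maps $(a_z)\mapsto q^{s-1}\bar a_S$ are nonzero, and they differ for different pairs of time and empirical distribution. So for $(a_z)$ outside finitely many proper affine subspaces, the prescriptions are consistent.

To realize them, first mollify $g$. Then correct its gradient at each of the finitely many prescribed points, by a vector of norm at most $2L/3$, using smooth bumps with small disjoint supports. Choose each bump so that its gradient has maximal norm at the prescribed point. The result is $C^\infty$, $L$-Lipschitz and as close to $g$ as we wish in the supremum norm. For small enough $(a_z)$, the iterate $x_t$ is as close to $x$ as we wish, and the lemma follows. ∎

*Proof of Theorem 3.2.* We apply Lemma C.1 three times.

(a) Take $t=\lfloor1/\alpha\rfloor$ and $\omega=\sqrt{\alpha/40}$. Then $\Sigma_t(\omega)\le t\omega^2\le1/40$, $D\asymp R$ and $\kappa\asymp\sqrt\Gamma$.

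(b) Take $t=\lfloor\alpha^{-2/5}/2\rfloor$ and $\omega=\lceil1/\alpha\rceil$. We have $|q^j-1+\alpha j|\le\alpha^2j^2/2$ and $|\omega\alpha-1|\le\alpha$, so $|\omega q^j-(\omega-j)|\le2\alpha j^2$. Thus $\Sigma_t(\omega)\le4\alpha^2t^5/5\le1/40$. Here $D\asymp R\alpha^{3/5}$ and $\kappa\asymp\alpha^{-9/10}\sqrt\Gamma$.

(c) Take $t=\lfloor1/\alpha\rfloor$ and $H=\lceil\sqrt{40t}\rceil$. Dirichlet's simultaneous approximation theorem gives an integer $1\le m\le H^t$ with $|m\sqrt n\,q^j|_{\mathbb T}\le1/H$ for all $j<t$. With $\omega=m\sqrt n$ we get $\Sigma_t(\omega)\le1/40$, $D\asymp R$ and $cn\le\kappa^2\le\Gamma n\alpha^{-C/\alpha}$. ∎

*Proof of Proposition 4.2.* For $r\in\mathbb R$ and $z\in[-1,1]$, let
$$g(r,z)=-\frac L2\Big(\sqrt{r^2+R^2/16}+zr\Big).$$
This loss is $L$-Lipschitz and $2\lambda$-smooth. Let $r_s$ be noiseless gradient descent with weight decay on $S=(0,\dots,0,1)$, started at $0$. While $0\le r_s\le R/4$, it increases by at least $\alpha R/(2n)$ per step. So $r_t\ge R/4$ for some $t$, and always $|r_s|\le R$. On $\hat S=(0,\dots,0,-1)$ the iterates are $-r_s$.

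The coordinates of $y_0,\dots,y_t$ take values in a finite set $\mathcal Y$ that does not depend on $d$. Choose a smooth compactly supported $u:\mathbb R\to\mathbb R$ with $|u'|\le1$ and $u(y+v)=v$ for all $y\in\mathcal Y$ and all sufficiently small $v$. Put
$$f(x,z)=g\Big(d^{-1/2}\sum_ju(x_j),\,z\Big).$$
This loss is $L$-Lipschitz. Its smoothness constant is at most $2\lambda+L\|u''\|_\infty/\sqrt d$, which is at most $3\lambda$ for large $d$.

For large $d$, induction gives $x_s=y_s+r_sd^{-1/2}(1,\dots,1)$ for $s\le t$, and likewise on $\hat S$. The two losses at $z=-1$ then differ by $Lr_t\ge LR/4$. ∎

## D Proof of Theorem 4.1

Rescale space so that $R=1$, and put $\mu=M/\lambda$. Each $\eta\nabla f(\cdot,z)$ then has norm at most $\alpha$ and is $\alpha\mu$-Lipschitz. Let
$$K=\lceil\ell^{16}\alpha^{-2/3}\rceil,\qquad\theta=\alpha K,\qquad A=C_2\Gamma(1+\mu),$$
where $C_2$ is large and depends only on $\nu$. It suffices to show that the laws of $x_t$ and $\hat x_t$ are within $e^{CA}(1/n+\sqrt\theta)$ in $W_1$. By (1) we may assume $\theta\le A^{-3}$.

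Put $a=q^K$ and $s^2=h^2\sigma_K^2=2c_0\theta/\Gamma$. Let $Q$ be the kernel of the chain
$$X'=aX+\psi(X)+hN+sG,\qquad\psi(x)=-\eta\sum_{j<K}q^{K-1-j}\,\mathbb E\nabla F_S(q^jx+hV_j),$$
with $(N,G)$ as in Lemma 3.5. The drift $\psi$ is $\mu\theta$-Lipschitz, with $\|\psi\|\le1-a$ and $\theta/2\le1-a\le\theta$.

**Contraction.** Start two copies at distance $r$, and let $\hat r$ be their distance after the drift. Then
$$\hat r\le ar+2(1-a),\qquad|\hat r-r|\le(1+\mu)\theta r.$$
Give both copies the same $N$, and realize their Gaussian terms as the endpoints of reflection-coupled Brownian motions. The new distance $r'$ is the value at time $1$ of a Brownian motion $\mathsf B$ with variance rate $4s^2$, started at $\hat r$ and stopped at its first zero $\tau$.

Let $g(r)=e^{-4A}r+(1-e^{-Ar})/A$. This function is concave, with $g(0)=0$ and $e^{-4A}\le g'\le2$. Itô's formula gives
$$\mathbb Eg(r')=g(\hat r)-2s^2A\,\mathbb E\int_0^{1\wedge\tau}e^{-A\mathsf B_v}\,dv.\tag{8}$$
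If $r\ge4$, then $\hat r\le(1-\theta/4)r$, so $\mathbb Eg(r')\le(1-\theta e^{-4A}/8)g(r)$.

Now let $r<4$. Concavity gives $g(\hat r)\le g(r)+2(1+\mu)\theta re^{-Ar}$. Since $\theta\le A^{-3}$, we have $As\le1$, $A|\hat r-r|\le1$ and $\hat r\ge r/2$.

The motion $\mathsf B$ stays in $(0,\hat r+s)$ until time $1$ with probability at least $c\min\{1,\hat r/s\}\ge cr/4$. Indeed, if $\hat r<s/2$ it reaches $s/2$ before $0$ with probability $2\hat r/s$. From any point, it stays within distance $s/2$ for unit time with constant probability.

The term subtracted in (8) is therefore at least $cs^2Are^{-Ar}$. For large $C_2$ this is at least $3(1+\mu)\theta re^{-Ar}$, so the same contraction holds for $r<4$. Iterating, for any laws $\pi,\pi'$,
$$W_1(\pi Q^k,\pi'Q^k)\le2e^{4A}(1-\theta e^{-4A}/8)^k\,W_1(\pi,\pi').\tag{9}$$

**Approximation over $\lceil1/\theta\rceil$ blocks.** Run the algorithm on either $S$ or $\hat S$, and run the chain $X$ from the same starting point. Couple their noise block by block using Lemma 3.5. Let $D_i$ be the discounted sum of the gradient steps in block $i$, and let $\mathcal G_{i-1}$ be the history before that block.

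We have $\|D_i\|\le\theta$. Within a block, the gradients displace the iterate by at most $\theta$. Mini-batch gradients are unbiased, and changing one sample changes $\eta\nabla F_S$ by at most $2\alpha/n$. Hence
$$\big\|\mathbb E[D_i\mid\mathcal G_{i-1}]-\psi(x_{(i-1)K})\big\|\le\mu\theta^2+2\theta/n.$$
By orthogonality of martingale differences, $\sum_{i\le k}a^{k-i}(D_i-\mathbb E[D_i\mid\mathcal G_{i-1}])$ has $L^2$ norm at most $\theta\sqrt k$. The noise coupling adds an expected error of at most $h\alpha^2\le2\theta^2$ per block. Thus $\varepsilon_k=\mathbb E\|x_{kK}-X_k\|$ satisfies
$$\varepsilon_k\le\theta\sqrt k+k\Big((\mu+2)\theta^2+\frac{2\theta}n\Big)+\mu\theta\sum_{i<k}\varepsilon_i.$$
For $k\le\lceil1/\theta\rceil$, Grönwall's inequality gives, uniformly in the starting point,
$$\varepsilon_k\le\bar\varepsilon:=Ce^{3\mu}\big(\sqrt\theta+1/n\big).$$

**All times.** Going backwards from block $k$, divide the blocks into groups of $\lceil1/\theta\rceil$, with one possibly shorter group at the start. Replace the algorithm by the chain one group at a time. By (9) and the triangle inequality,
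$$W_1\big(\mathrm{law}(x_{kK}),\mathrm{law}(x_0)Q^k\big)\le\sum_{j\ge0}2e^{4A}\exp(-je^{-4A}/8)\,\bar\varepsilon\le Ce^{8A}\bar\varepsilon.$$
This holds for both data sets with the same $Q$. Any remaining steps, fewer than $K$, add at most $2\theta$ to the distance when run with common noise. The laws of $x_t$ and $\hat x_t$ are therefore within $e^{CA}(1/n+\sqrt\theta)$ in $W_1$. Since $\sqrt\theta\le C\alpha^{1/6}\Lambda^8$, undoing the rescaling and multiplying by $L$ proves the theorem. ∎
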